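# Overlap Thresholds for Counterfactual Mean Embeddings

Claude

*Autonomous unpublished manuscript*

## Abstract

The counterfactual mean embedding (CME) estimator of Muandet et al. (2021) is consistent, without any smoothness of the outcome model, whenever the density ratio $g$ between the two covariate distributions is square-integrable. Since identification only requires that $g$ exist, the second moment looks like an artifact of a Hilbert space proof. We determine when it is needed. With three or more covariates, it cannot be weakened for any continuous universal kernel. The estimator can be unbounded in probability although $g\in L_p$ for every $p<2$, and the same holds for its spectral variants, including a doubly robust one. With two covariates, any moment of order $p>1$ suffices for a suitable kernel, but no such kernel works for $p=1$. With one covariate, a suitable kernel needs no moment condition. For the Matérn kernel of smoothness $\nu$ in dimension $d$, the exact critical moment is $\min\{2,\max\{1,2\nu+d-1\}\}$. We also show that the Gaussian kernel can fail when the variance of a single normal covariate is more than doubled.

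## 1. Introduction

A policy is often assessed with data from a population other than the one it will affect. A hospital may know how untreated patients fared and wish to know how its treated patients, who are older and sicker, would have fared without treatment. Such questions can be answered only if the two populations *overlap*.

Overlap is measured by the density ratio $g=dP_1/dP_0$, where $P_0$ is the covariate distribution under which outcomes were recorded and $P_1$ is that of the population of interest. Muandet et al. (2021) represent the counterfactual outcome distribution in a reproducing kernel Hilbert space (RKHS) and estimate it by averaging a kernel ridge regression over a sample from $P_1$. Their consistency theorem allows an arbitrary dependence of the outcome on the covariates. Its only quantitative condition on the distributions is $g\in L_2(P_0)$. There are two reasons to doubt that this condition is needed.

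**Identification uses no moments.** The counterfactual distribution is determined as soon as $P_1\ll P_0$. If $g$ is known, importance weighting is consistent by the law of large numbers. A second moment matters only for its rate.

**The estimator is regularized.** It never divides by a propensity score, and every embedded outcome is bounded. One may therefore expect a region of small $P_1$-probability to contribute little error.

We ask how many moments of $g$ the estimator needs, and whether a good choice of kernel can lower this number. The answer depends on the number $d$ of covariates.

1. For $d\ge3$, no condition of the form $\int g\,\psi(g)\,dP_0<\infty$ with $\psi(t)=o(t)$ suffices. This holds for every continuous universal kernel and a broad class of spectral regularizers (Theorem 3).
2. For the Matérn kernel, $g\in L_p$ guarantees consistency if and only if $p\ge\min\{2,\max\{1,2\nu+d-1\}\}$ (Theorem 5).
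3. Over all continuous universal kernels, the attainable moments are $p\geq1$ for $d=1$, $p>1$ for $d=2$, and $p\geq2$ for $d\ge3$ (Corollary 8).

Section 2 defines the estimators and Section 3 states these results. Section 4 gives an explicit Gaussian example, and Section 5 discusses the scope of the results. All proofs are in the appendices.

### 1.1 Related Work

**Counterfactual embeddings and kernel weighting.** The closest result is the consistency theorem of Muandet et al. (2021), which removes a smoothness assumption from the analysis of the kernel sum rule by Fukumizu et al. (2013). Rates for related estimators under regularity of the regression function are given by Yu and Szepesvári (2012), Hirshberg et al. (2019), Singh (2021) and Zenati et al. (2025). We are not aware of an earlier study of whether the second moment is necessary for consistency.

**Unbounded density ratios.** Analyses of learning under covariate shift commonly assume a second moment (Cortes et al., 2010; Ma et al., 2023), a moment of order above two (Liu et al., 2026), or Bernstein-type moments (Gogolashvili et al., 2023). The second moment is known to govern root-$n$ estimation (Khan and Tamer, 2010; Pournaderi, 2026). Here it separates consistency from divergence.

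**Analytic tools.** We use the leave-one-out argument of Zhang (2003), the smoothing property of the Radon transform (Natterer, 1986), and the classical gliding hump construction. For Matérn kernels we need an inequality for $(-\Delta)^s$ that, for $s\le1$, goes back to Stroock (1984) and Varopoulos (1985). Such inequalities can fail for higher-order operators (Langer and Maz'ya, 1999; Li and Sire, 2021), so we prove the form we need. Its range $s<3/2$ is the one in which truncation acts on Sobolev spaces (Bourdaud and Meyer, 1991; Musina and Nazarov, 2017).

## 2. Preliminaries

### 2.1 Counterfactual Mean Embeddings

Let $k$ and $\ell$ be measurable kernels on the covariate space $\mathcal X$ and the outcome space $\mathcal Y$, with separable RKHSs $\mathcal H$ and $\mathcal F$. Write $k_x=k(\cdot,x)$. For a pair $(X_0,Y_0)$ with $X_0\sim P_0$, the conditional and counterfactual mean embeddings are
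$$F(x)=\mathbb E[\ell(\cdot,Y_0)\mid X_0=x],\qquad \mu=\int F\,dP_1 .$$
Under conditional exogeneity, $\mu$ embeds the distribution of the untreated potential outcome among the treated.

Given observations $(x_i,y_i)_{i\le n}$ of $(X_0,Y_0)$ and $(x_j')_{j\le n}$ from $P_1$, the *CME estimator* is
$$\hat\mu=\frac1n\sum_{j=1}^n\hat F(x_j'),\qquad \hat F(x)=\sum_{i=1}^n w_i(x)\,\ell(\cdot,y_i),\qquad w(x)=(\mathbf K+n\varepsilon_n\mathbf I)^{-1}\mathbf k(x),\tag{1}$$
where $\mathbf K_{ij}=k(x_i,x_j)$ and $\mathbf k(x)_i=k(x_i,x)$. The following assumption is in force throughout.

**Assumption 1.**

- (i) $k(x,x)\le1$ and $\ell(y,y)\le1$ for all $x,y$.
- (ii) $\mathcal H$ is dense in $L_2(P_0)$.
- (iii) $P_1\ll P_0$, with density ratio $g$.
- (iv) The two samples are i.i.d. and independent of each other.
- (v) The sequence $(\varepsilon_n)$ is deterministic, with $\varepsilon_n\to0$ and $n\varepsilon_n\to\infty$.

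Condition (v) includes the sequences with $\sqrt n\,\varepsilon_n\to\infty$ treated by Muandet et al. A continuous kernel on $[0,1]^d$ is *universal* if $\mathcal H$ is dense in $C([0,1]^d)$, in which case (ii) holds for every $P_0$.

### 2.2 Spectral Variants

Following Bauer et al. (2007), a *spectral CME estimator* replaces the weights in (1) by $w(x)=n^{-1}\varphi_{\varepsilon_n}(\mathbf K/n)\mathbf k(x)$. We require, for a constant $B$, that
$$0\le\varphi_\varepsilon(z)\le \frac{B}{z+\varepsilon}\quad(0\le z\le1),\qquad z\varphi_\varepsilon(z)\ge\frac12\quad(\varepsilon\le z\le1).\tag{2}$$
This covers ridge regression, spectral cut-off and gradient flow. It also covers the doubly robust correction
$$\hat\mu+\sum_i\beta_i\{\ell(\cdot,y_i)-\hat F(x_i)\},\qquad \beta=\frac1n\sum_jw(x_j'),$$
of (1), whose filter is $(z+2\varepsilon)/(z+\varepsilon)^2$ (cf. Bruns-Smith et al., 2023).

Our counterexamples have the following form.

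**Definition 1.** A *binary model* consists of mutually absolutely continuous $P_0,P_1$ and an outcome $Y_0\in\{-1,1\}$ whose regression function $f(x)=\mathbb E[Y_0\mid X_0=x]$ is continuous. An estimator *diverges* if $\|\hat\mu\|_{\mathcal F}$ is not bounded in probability.

In all statements about divergence, $\ell$ may be any kernel whose RKHS contains a function $h_0$ with $h_0(\pm1)=\pm1$. Gaussian, Matérn and linear kernels on $[-1,1]$ qualify. Since $\|\mu\|_{\mathcal F}\le1$, divergence excludes consistency.

## 3. Overlap Thresholds of the CME Estimator

We begin with a baseline. Its first part is the theorem of Muandet et al. under the wider range (v).

**Proposition 2.** *If $g\in L_2(P_0)$, then $\mathbb E\|\hat\mu-\mu\|_{\mathcal F}\to0$. If each $\hat F(x_j')$ in (1) is first projected onto the unit ball of $\mathcal F$, the same holds without a moment condition.*

The proof is in Appendix A. The second part shows that the thresholds below belong to the estimator and are not limits on what the data reveal.

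### 3.1 Three or More Covariates

**Theorem 3 (Necessity of the second moment).** *Let $d\ge3$ and let $k$ be any continuous universal kernel on $[0,1]^d$. Fix any filter satisfying (2) and any sequence $(\varepsilon_n)$ satisfying (v). Let $\psi:[0,\infty)\to[1,\infty)$ be continuous and nondecreasing, with $\psi(t)=o(t)$ as $t\to\infty$. Then there is a binary model with*
$$\int g\,\psi(g)\,dP_0<\infty$$
*on which the spectral CME estimator diverges.*

The proof is in Appendix B.

**Remark 4.**

- Taking $\psi(t)=1+t/\log(e+t)$ gives a single model with $g\in L_p(P_0)$ for all $p<2$.
- The mechanism is extrapolation. Suppose that $P_0$ charges two sheets at distance $r\approx\sqrt{\varepsilon_n}$ with different mean outcomes. If the RKHS can separate them only by a steep global trend, the fit reaches height $\varepsilon_n^{-1/2}$ at some point. Giving this point $P_0$-mass of order $\varepsilon_n$ does not remove the spike. Giving it $P_1$-mass $\sqrt{\varepsilon_n}$ then causes an error of order one, while adding only $\varepsilon_n^{1-p/2}$ to $\int g^p\,dP_0$.
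- The main task is to find such sheets for a kernel with no smoothness or symmetry. Lemma 14 does this.

### 3.2 Matérn Kernels

The Matérn kernel of smoothness $\nu>0$ on $\mathbb R^d$ is $k(x,x')=\kappa(x-x')$, where $\kappa(0)=1$ and
$$\kappa(z)\propto\int e^{i\omega\cdot z}(\varrho+|\omega|^2)^{-s}\,d\omega,\qquad s=\nu+d/2,\quad\varrho>0 .$$

**Theorem 5 (Exact critical moment).** *Let $k$ be this kernel, let $(\varepsilon_n)$ satisfy (v), and put*
$$p^*=\min\{2,\max\{1,\,2\nu+d-1\}\}.$$

*(a) For all distributions on $\mathbb R^d\times\mathcal Y$ and all $g\in L_{p^*}(P_0)$, the CME estimator satisfies $\mathbb E\|\hat\mu-\mu\|_{\mathcal F}\to0$.*

*(b) If $1\le p<p^*$, there is a binary model on $[0,1]^d$ with $g\in L_p(P_0)$ on which the CME estimator diverges.*

Part (a) is proved in Appendix A and part (b) in Appendix B.

**Remark 6.**

- A rougher kernel tolerates weaker overlap. The Laplace kernel ($\nu=1/2$) needs no moment condition on the line, but needs the full second moment in the plane.
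- In an observational study with propensity score $e$, the ratio $g$ is proportional to $e/(1-e)$. The condition $g\in L_p(P_0)$ then reads $\mathbb E[(1-e(X))^{1-p}]<\infty$.

### 3.3 The Best Possible Kernel

In the plane, $p^*$ tends to one as $\nu\to0$. No continuous universal kernel attains this limit.

**Theorem 7.** *For every continuous universal kernel on $[0,1]^2$ and every $(\varepsilon_n)$ satisfying (v), there is a binary model on which the CME estimator diverges.*

The proof is in Appendix B. We combine Theorems 3 and 7 with Theorem 5(a), taking $\nu=1/2$ on the line and $\nu=(p-1)/2$ in the plane.

**Corollary 8.** *Let $1\le p\le2$. There is a continuous universal kernel on $[0,1]^d$ for which the CME estimator is consistent whenever $g\in L_p(P_0)$ if and only if*
$$d=1,\qquad\text{or}\qquad d=2\text{ and }p>1,\qquad\text{or}\qquad p=2 .$$

## 4. Application to Gaussian Covariates

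The models constructed for Section 3 have countably many atoms. The second-moment threshold also appears for normal covariates.

**Proposition 9.** *Let $k(x,x')=e^{-b(x-x')^2}$ on $\mathbb R$ with any $b>0$, and let $\varepsilon_n=n^{-\gamma}$ with $0<\gamma<1/2$. Let $P_0=\mathcal N(0,1)$ and $P_1=\mathcal N(0,v)$. Let $Y_0=1$ if $|X_0|\le1$ and $Y_0=-1$ otherwise. Then the CME estimator is consistent if $v<2$ and diverges if $v>2$.*

Here $g\in L_2(P_0)$ exactly when $v<2$. The proof is in Appendix C. The example is related to the failure of Hermite polynomial expansions to converge in $L_p$ for $p\neq2$ (Pollard, 1948).

## 5. Discussion

From three covariates on, the moment condition of Muandet et al. is the weakest possible for their estimator. Changing the kernel or the spectral regularizer does not help. In dimensions one and two, rough kernels need less, and Theorem 5 gives the exact amount for the Matérn family.

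The negative results of Section 3 concern a fixed continuous kernel and deterministic regularization. The counterexample depends on both, and divergence is shown along a subsequence of sample sizes. Data-driven tuning and constrained weights are not covered. When overlap is in doubt, the projection in Proposition 2 is an inexpensive safeguard.

## Appendix A. Proofs of the Consistency Results

### A.1 Lemmas

Call $S=\mathbf K(\mathbf K+\lambda\mathbf I)^{-1}$ a *smoothing matrix* if $\lambda>0$ and $\mathbf K$ is the kernel matrix of finitely many points, possibly repeated. Let $\Delta_q$ be the $L_q$ norm of the random variable $\|\hat F(X)-F(X)\|_{\mathcal F}$, where $X\sim P_0$ is independent of the sample.

**Lemma 10.** *We have $\Delta_2\to0$. If $2\le q\le\infty$ and every smoothing matrix is a contraction on $\ell_q$, then $\Delta_q\le4+2/(n\varepsilon_n)$.*

*Proof.* Put $\lambda=n\varepsilon_n$ and $\phi_i=\ell(\cdot,y_i)$. Add an independent observation $(x_{n+1},y_{n+1})$. Let $\tilde F$ minimize
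$$\sum_{i\le n+1}\|\phi_i-G(x_i)\|^2+\lambda\|G\|^2$$
over $G\in\mathcal H\otimes\mathcal F$, and let $S$ be the corresponding smoothing matrix. The leave-one-out identity states that
$$\phi_{n+1}-\hat F(x_{n+1})=\frac{\phi_{n+1}-\tilde F(x_{n+1})}{1-S_{n+1,n+1}} .$$
Moreover $1-S_{ii}=\lambda[(\mathbf K+\lambda\mathbf I)^{-1}]_{ii}\ge\lambda/(1+\lambda)$. By exchangeability,
$$\mathbb E\|\phi_{n+1}-\hat F(x_{n+1})\|^q\le(1+1/\lambda)^q\;\mathbb E\,\frac1{n+1}\sum_{i\le n+1}\|\phi_i-\tilde F(x_i)\|^q,\tag{3}$$
with the usual modification for $q=\infty$.

Take $q=2$ and put $\sigma^2=\mathbb E\|\phi_1-F(x_1)\|^2$. Comparing $\tilde F$ with a fixed $G$ gives
$$\sigma^2+\Delta_2^2\le(1+1/\lambda)^2\big(\sigma^2+\|G-F\|_{L_2(P_0;\mathcal F)}^2+\varepsilon_n\|G\|^2\big).$$
By Assumption 1(ii), $G$ can be arbitrarily close to $F$. Hence $\Delta_2\to0$.

A contraction on $\ell_q$ is also one on $\ell_q(\mathcal F)$. For $q<\infty$, pair the vectors with a standard Gaussian vector in their span and take $q$-th moments. For $q=\infty$, use the triangle inequality. So the average in (3) is at most $2^q$, and $\|\phi_{n+1}-F(x_{n+1})\|\le2$ gives the second claim. ∎

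For $1\le p<2$, put $J(t)=\operatorname{sgn}(t)|t|^{p-1}$, with $J(0)=0$. Let $A=J*\zeta$, where $\zeta$ is an even, smooth, compactly supported probability density. Then $A$ is smooth, odd and nondecreasing, and its derivatives of every positive order are bounded. In particular, $A(u)$ is a Schwartz function whenever $u$ is.

**Lemma 11.** *Let $1<s<3/2$ and $p=2s-1$. Then $\int A(u)\,(-\Delta)^su\,dx\ge0$ for every real Schwartz function $u$ on $\mathbb R^d$.*

*Proof.* The symbol $|\omega|^{2s}$ is a positive multiple of the average of $|e\cdot\omega|^{2s}$ over unit vectors $e$. It therefore suffices to treat $d=1$ and integrate over lines.

Put $v=A(u)$ and $D_hu=u(\cdot+h)-u$. For a constant $C_s\in(0,\infty)$,
$$\int_0^\infty\big(h^2\omega^2-|e^{ih\omega}-1|^2\big)h^{-1-2s}\,dh=C_s|\omega|^{2s},$$
and the integrand is nonnegative. Plancherel's theorem gives
$$C_s\int v\,(-\Delta)^su\,dx=\int_0^\infty N(h)\,h^{-1-2s}\,dh,\qquad N(h)=\int(h^2u'v'-D_hu\,D_hv)\,dx.\tag{4}$$

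Fix $h>0$. For $a<b$, let $E_{ab}$ be the set of $x$ for which one of $u(x),u(x+h)$ is at most $a$ and the other is at least $b$. Call a component $I$ of $\{a<u<b\}$ a *crossing* if $u$ takes both values $a$ and $b$ at its endpoints. If $x\in E_{ab}$, then $[x,x+h]$ contains a crossing. A given crossing lies in $[x,x+h]$ for a set of $x$ of measure $(h-|I|)_+$, and it satisfies $\int_I|u'|\ge b-a$. Hence
$$|E_{ab}|\le\sum_I(h-|I|)_+\le\int_{\{a<u<b\}}\Big(\frac{h|u'|}{b-a}-1\Big)_+dx .$$
For $t_1<t_2$ we have
$$(t_2-t_1)\big(A(t_2)-A(t_1)\big)=\iint_{t_1\le a<b\le t_2}\big(A'(a)+A'(b)\big)\,da\,db.$$
Substituting $b=a+L$ and using Tonelli's theorem,
$$\int D_hu\,D_hv\,dx=\iint_{a<b}\big(A'(a)+A'(b)\big)|E_{ab}|\,da\,db\le\int\!\!\int_0^\infty(h|u'|-L)_+\frac{A(u+L)-A(u-L)}{L}\,dL\,dx .$$
Since $h^2u'v'=2A'(u)\int_0^\infty(h|u'|-L)_+\,dL$, it follows that
$$N(h)\ge\int\!\!\int_0^\infty(h|u'|-L)_+\,G(u,L)\,dL\,dx,$$
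where
$$G(t,L)=\frac1L\int_0^L\big(2A'(t)-A'(t+z)-A'(t-z)\big)\,dz .$$

Insert this in (4). We have $|G(t,L)|\le C\min(L^2,1)$ and
$$\int_0^\infty(h|u'|-L)_+h^{-1-2s}\,dh=\frac{|u'|^{2s}L^{1-2s}}{2s(2s-1)},$$
so Fubini's theorem applies. Integrating in $L$, we find that (4) is at least a positive multiple of $\int|u'|^{2s}V(u)\,dx$, where
$$V(t)=\int_0^\infty\big(2A'(t)-A'(t+z)-A'(t-z)\big)z^{1-2s}\,dz .$$
The map $A'\mapsto V$ is the Fourier multiplier $c|\omega|^{2s-2}$, with $c>0$. Since $J'=(2s-2)|t|^{2s-3}$ and $0<2s-2<1$, the Fourier transform of $A'$ is the integrable function $c'|\omega|^{2-2s}\hat\zeta(\omega)$, with $c'>0$. Thus $V=cc'\zeta\ge0$. ∎

**Lemma 12.** *For a Matérn kernel with $s<3/2$, every smoothing matrix is a contraction on $\ell_p$ and on $\ell_q$, where $p=\max\{1,2s-1\}$ and $1/p+1/q=1$.*

*Proof.* A *Bernstein function* is a nonnegative function $\beta$ on $(0,\infty)$ with completely monotone derivative. It has the representation
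$$\beta(z)=\beta_0+\beta_1z+\int(1-e^{-tz})\,\Pi(dt),\qquad\beta_0,\beta_1,\Pi\ge0$$
(Schilling et al., 2012, Theorem 3.2). For Schwartz $u$, we have $\int A(u)u\ge0$ and $\int A(u)(-\Delta u)=\int A'(u)|\nabla u|^2\ge0$. With $H_t$ the heat kernel, we also have
$$\int A(u)(u-e^{t\Delta}u)=\frac12\iint H_t(x-x')\big(u(x)-u(x')\big)\big(A(u(x))-A(u(x'))\big)\,dx\,dx'\ge0 .$$
Hence $\int A(u)\,\beta(-\Delta)u\ge0$.

If $s\le1$, then $(\varrho+z)^s$ is a Bernstein function. If $1<s<3/2$, then $(\varrho+z)^s-z^s$ is one, because its derivative is $s(s-1)\int_0^\varrho(z+t)^{s-2}dt$. Using Lemma 11 in the second case, we obtain
$$\int A(u)\,(\varrho-\Delta)^su\,dx\ge0.\tag{5}$$

Given a vector $y$, put $c=(\mathbf K+\lambda\mathbf I)^{-1}y$ and $u=\sum_ic_ik_{x_i}$. Then $u(x_i)=(Sy)_i$ and $\lambda c_i=y_i-u(x_i)$. For a smooth compactly supported mollifier $\chi$, the function $u*\chi$ is Schwartz, and $(\varrho-\Delta)^s(u*\chi)$ is a fixed positive multiple of $\sum_ic_i\chi(\cdot-x_i)$.

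Apply (5) to $u*\chi$. Let $\chi$, and then $\zeta$, shrink to a point mass. This gives $\sum_ic_iJ(u(x_i))\ge0$, that is,
$$\|Sy\|_p^p\le\sum_iy_iJ\big((Sy)_i\big)\le\|y\|_p\|Sy\|_p^{p-1}.$$
The claim for $q$ follows because $S$ is symmetric. ∎

### A.2 Proofs of Proposition 2 and Theorem 5(a)

Compare $\hat\mu$ with $n^{-1}\sum_jF(x_j')$ and split $g$ at a level $M$. For conjugate exponents $p,q$,
$$\mathbb E\|\hat\mu-\mu\|\le n^{-1/2}+\mathbb E\int\|\hat F-F\|\,g\,dP_0\le n^{-1/2}+M\Delta_2+\|g\mathbf 1_{\{g>M\}}\|_{L_p(P_0)}\,\Delta_q .$$
If $g\in L_p(P_0)$ and $\Delta_q$ stays bounded, we conclude by letting $n\to\infty$ and then $M\to\infty$.

For $p=2$, boundedness follows from Lemma 10. For a Matérn kernel with $p=p^*<2$, it follows from Lemmas 10 and 12, since $2s-1=2\nu+d-1$. Finally, projection onto the unit ball does not increase $\Delta_2$ and gives $\Delta_\infty\le2$, so the projected estimator is covered with $p=1$. ∎

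## Appendix B. Proofs of the Divergence Results

Here $k$ is continuous and universal on $\mathcal X=[0,1]^d$. For a finite signed measure $\tau$, write $\tau(u)=\int u\,d\tau$ and $\mu_\tau=\int k_x\,d\tau(x)$.

### B.1 Thin Layers

**Definition 13.** Let $Z\subset\mathcal X$ be finite. A *family of layers off $Z$* consists of a finite set $\Xi\subset\mathcal X$, a constant $c_0>0$ and, for every small $r>0$:

- a function $u_r=\sum_{\xi\in\Xi}c_{\xi,r}k_\xi$ that vanishes on $Z$, with $\sum_\xi|c_{\xi,r}|\le1$;
- a finitely supported signed measure $\tau_r$ with $|\tau_r|(\mathcal X)=1$, such that $|u_r|\le r$ on its support and $\tau_r(u_r)\ge c_0r$.

Its *energy* is $\mathcal E(r)=\|\mu_{\tau_r}\|_{\mathcal H}^2$.

Note that $\|u_r\|_{\mathcal H}\le1$ and $\langle u_r,h\rangle\le\max_\Xi|h|$ for all $h\in\mathcal H$.

**Lemma 14.** *Off every finite set $Z$ there is a family of layers such that, as $r\to0$:*

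*(a) $\mathcal E(r)=O(r^2)$, if $d\ge3$;*

*(b) $\mathcal E(r)=o(r)$, if $d=2$;*

*(c) $\mathcal E(r)=o(r^p)$, if $k$ is a Matérn kernel and $1\le p<p^*$.*

*Proof.* It suffices to satisfy Definition 13 up to constant factors, with measures of bounded total variation and arbitrary support. Indeed, partition the support into small cells and move the mass of each cell to one of its points. Since $x\mapsto k_x$ is uniformly continuous, this can be done while changing $\mu_{\tau_r}$ by at most $r^2$. The bounds on $u_r$ and $\tau_r(u_r)$ keep the total variation away from zero, so we can then normalize $u_r$ and $\tau_r$.

*Parts (a) and (b).* Let $D=\min(d,3)$, and let $\mathbb B_1\subset\mathbb B_2$ be the closed balls of radii 1 and 2 in $\mathbb R^D$. Fix an affine injection $\iota:\mathbb B_2\to\mathcal X\setminus Z$.

By universality, the span of the $k_\xi$ is dense in $C(\mathcal X)$ and interpolates arbitrary data on $Z$. Its elements vanishing on $Z$ are therefore dense among the continuous functions vanishing on $Z$. Choose such elements $v_0,\dots,v_D$ with $v_0\circ\iota$ close to 1 and $v_i\circ\iota$ close to the $i$-th coordinate. We can arrange that $1/2\le v_0\circ\iota\le2$ and that
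$$\Gamma=\frac{(v_1,\dots,v_D)}{v_0}\circ\iota\quad\text{satisfies}\quad|\Gamma(z)-z|\le1\ \text{ on }\mathbb B_2 .$$
For $y\in\mathbb B_1$, the map $z\mapsto y+z-\Gamma(z)$ sends $\mathbb B_2$ into itself. By Brouwer's theorem, $y$ lies in the range of $\Gamma$. A continuous surjection between compact metric spaces has a Borel right inverse. Hence there is a Borel map $\sigma:\mathbb B_1\to\iota(\mathbb B_2)$ with
$$v_i(\sigma(y))=y_i\,v_0(\sigma(y)),\qquad i=1,\dots,D.$$

Define $\Phi(y)=k_{\sigma(y)}/v_0(\sigma(y))$ on $\mathbb B_1$, and $\Phi=0$ elsewhere. Then $\Phi\in L_2(\mathbb R^D;\mathcal H)$. Let $R(e,t)=\int_{\{e\cdot y=t\}}\Phi$ be its Radon transform, for unit vectors $e$. The Fourier transform of $R(e,\cdot)$ at $\rho$ is $\hat\Phi(\rho e)$. Plancherel's theorem and polar coordinates give
$$\int_{\mathbb S^{D-1}}\!\int_{\mathbb R}\|R(e,t+r)-R(e,t)\|_{\mathcal H}^2\,dt\,de=\frac1\pi\int_{\mathbb R^D}\frac{|e^{ir|\omega|}-1|^2}{|\omega|^{D-1}}\,\|\hat\Phi(\omega)\|_{\mathcal H}^2\,d\omega .$$
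For $D=3$, the multiplier is at most $r^2$. For $D=2$, the multiplier divided by $r$ is at most 2 and tends to zero pointwise. So the integral is $O(r^2)$ or $o(r)$, respectively. For each $r\le1/4$ we can therefore choose $e$ and $t\in[0,1/4]$ at which the integrand on the left has that order.

Put $u_r=\sum_ie_iv_i-tv_0$. Its coefficients are bounded, and its centers lie in a fixed finite set. Define $\tau_r$ by
$$\tau_r(h)=\int_{\mathbb B_1\cap\{e\cdot y=t+r\}}\frac{h}{v_0}\circ\sigma\;-\int_{\mathbb B_1\cap\{e\cdot y=t\}}\frac{h}{v_0}\circ\sigma .$$
Then $\mu_{\tau_r}=R(e,t+r)-R(e,t)$, and the total variation of $\tau_r$ is bounded. Since $u_r(\sigma(y))=(e\cdot y-t)\,v_0(\sigma(y))$, we have $|u_r|\le2r$ on the support. Finally, $\tau_r(u_r)$ equals $r$ times the volume of the first slice, and this volume is bounded below.

*Part (c).* Choose an interior point $x^0$ such that the hyperplane $\{x_1=x_1^0\}$ misses $Z$. Let a bar denote reflection in this hyperplane, and put $o_\xi=k_\xi-k_{\bar\xi}$. Then $o_\xi$ vanishes on the hyperplane, and $o_\xi(z)=o_z(\xi)$. Let $U$ be the span of the functions $o_{x^0+te_1}$ over small $t\ne0$, where $e_1$ is the first coordinate vector. Each element of $U$ is smooth near $x^0$, because $\kappa$ is smooth away from the origin.

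We claim that some $u\in U$ vanishes on $Z$ and has $\partial_1u(x^0)>0$. Otherwise, the functional $u\mapsto\partial_1u(x^0)$ on $U$ is a linear combination of the evaluations on $Z$. With $\kappa_1(t)=\kappa(te_1)$, this says
$$-2\kappa_1'(t)=\sum_{z\in Z}b_z\,o_z(x^0+te_1)\qquad\text{for small }t\neq0.$$
The right side is smooth at $t=0$, so $\kappa_1$ is too. But $\kappa_1$ is the characteristic function of a density proportional to $(\varrho+\omega_1^2)^{-\nu-1/2}$, which lacks high moments. This contradiction proves the claim.

Take $u_r=u$ and $\tau_r=(\delta_{x_1^0+r}-\delta_{x_1^0})\otimes\chi$. Here $\chi$ is a smooth probability density in the remaining coordinates, supported close to those of $x^0$, and it is omitted if $d=1$. The function $u$ vanishes on one sheet and lies between two positive multiples of $r$ on the other. For $p<\gamma<p^*=\min\{2,2s-1\}$,
$$\|\mu_{\tau_r}\|^2\le C\int_{\mathbb R}\frac{\min(r^2\omega_1^2,4)}{(\varrho+\omega_1^2)^{s}}\,d\omega_1\le4Cr^\gamma\int_{\mathbb R}\frac{|\omega_1|^\gamma}{(\varrho+\omega_1^2)^s}\,d\omega_1=O(r^\gamma).\qquad∎$$

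### B.2 A Layer Creates a Spike

Write $\varepsilon=\varepsilon_n$ and $\hat C=n^{-1}\sum_ik_{x_i}\otimes k_{x_i}$. For $v\in\mathbb R^n$, put
$$|v|_n^2=\frac1n\sum_iv_i^2,\qquad Wv=\varphi_\varepsilon(\hat C)\,\frac1n\sum_iv_ik_{x_i}.$$
For binary outcomes, let $\hat f=Wy=\sum_iw_i(\cdot)y_i$. Then
$$\langle\hat\mu,h_0\rangle_{\mathcal F}=\frac1n\sum_j\hat f(x_j').\tag{6}$$
By (2) and the spectral theorem,
$$\|Wv\|_\infty\le\|Wv\|_{\mathcal H}\le B\varepsilon^{-1/2}|v|_n,\qquad\frac1n\sum_i\hat f(x_i)^2\le B^2,\qquad\|\hat C\varphi_\varepsilon(\hat C)\|\le B.\tag{7}$$
We also use the following consequence of the first bound. Suppose that, given the covariates, $v$ has independent centered entries of variance at most one. Then $\langle u,Wv\rangle$ has conditional variance at most $B^2\|u\|^2/(n\varepsilon)$.

We treat two settings together.

- **Setting I** (Theorem 3). The filter is arbitrary, $\psi(t)=o(t)$, and layers with $\mathcal E(r)=O(r^2)$ exist off every finite set.
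- **Setting II** (Theorem 5(b), and Theorem 7 with $p=1$). The filter is ridge, $\psi(t)=1+t^{p-1}$ with $1\le p<2$, and layers with $\mathcal E(r)=o(r^p)$ exist off every finite set. For $p=1$ we read $\psi\equiv2$.

Fix a probability measure $P$ with finite support $Z$, a function $f\in\mathcal H$ with $\|f\|_\infty\le1/2$, a number $\delta\in(0,1/4)$, and such a family of layers off $Z$. Given $\eta\in(0,1]$ and $r=r_n\to0$, define
$$P^{(n)}=(1-\delta-\eta\varepsilon_n)P+\delta|\tau_r|+\eta\varepsilon_n\,\mathrm{Unif}(\Xi),\qquad f^{(n)}=f+\delta\,[u_r/r],\tag{8}$$
where $[\cdot]$ denotes clipping to $[-1,1]$.

**Lemma 15.** *In either setting, one can choose $\eta$, $(r_n)$ and $t_n\to\infty$ such that*
$$\varepsilon_nt_n\psi(t_n)\to0\qquad\text{and}\qquad\varepsilon_nt_n\max_\Xi|\hat f|\to\infty\ \text{ in probability},$$
*where $\hat f$ is computed from $n$ observations with covariate distribution $P^{(n)}$ and regression function $f^{(n)}$.*

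*Proof.* Write $u=u_r$ and $\tau=\tau_r$. Let $I_1,I_2,I_3$ be the sets of indices drawn from the three components of (8). The measure
$$\hat\tau=\frac1{\delta n}\sum_{i\in I_2}\frac{d\tau}{d|\tau|}(x_i)\,\delta_{x_i}$$
has mean $\tau$. Moreover, $\operatorname{Var}\hat\tau(u)\le r^2/(\delta n)$ and $\mathbb E\|\mu_{\hat\tau}-\mu_\tau\|^2\le1/(\delta n)$. Since $n\varepsilon\to\infty$, with probability tending to one,
$$\hat\tau(u)\ge c_0r/2,\qquad\|\mu_{\hat\tau}\|^2\le2\mathcal E(r)+\varepsilon,\qquad|I_2|\le2\delta n,\qquad|I_3|\le2\eta n\varepsilon .$$
We work on this event.

Let $I\supset I_2$, let $C_I=n^{-1}\sum_{i\in I}k_{x_i}\otimes k_{x_i}$, and let $z\ge\varepsilon$. For $h\in\mathcal H$, write $\hat\tau(u)=\hat\tau(h)+\hat\tau(u-h)$. The Cauchy–Schwarz inequality gives
$$\hat\tau(u)^2\le\Big(\|\mu_{\hat\tau}\|^2+\frac{z|I_2|}{\delta^2n}\Big)\Big(\|h\|^2+\frac1{nz}\sum_{i\in I}(u-h)(x_i)^2\Big).$$
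The minimum of the last factor over $h$ is $\langle u,C_I(C_I+z)^{-1}u\rangle$. Therefore
$$\langle u,C_I(C_I+z)^{-1}u\rangle\ge\frac{c_1r^2}{\mathcal E(r)+z},\qquad c_1=\frac{c_0^2\delta}{12}.\tag{9}$$

*Setting I.* Let $\mathcal E(r)\le C_1r^2$. Put $c_2=c_1/(C_1+1)$, $L=\max(1,2/c_2)$ and $r_n^2=L\varepsilon_n$. By (2),
$$2z\varphi_\varepsilon(z)\ge\frac z{z+L\varepsilon}-\frac1L\qquad(0\le z\le1),$$
since the left side is at least one for $z\ge\varepsilon$ and the right side is nonpositive otherwise. Applying (9) with $z=r^2$ and all indices gives
$$\langle u,\hat C\varphi_\varepsilon(\hat C)u\rangle\ge c_2/4.$$

Write $f^{(n)}(x_i)=f(x_i)+\delta u(x_i)/r+b_i$. Clipping is inactive on $Z$ and on the support of $\tau$, so $b_i=0$ outside $I_3$. On $I_3$ we have $|b_i|\le\delta/r$. Thus $|b|_n\le(\delta/r)\sqrt{2\eta\varepsilon}$. By (7) and the variance bound following it,
$$\max_\Xi|\hat f|\ge\langle u,\hat f\rangle\ge\frac\delta r\Big(\frac{c_2}4-B\sqrt{2\eta}\Big)-B\|f\|_{\mathcal H}-o_p(1).$$
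For small $\eta$, this is at least a positive multiple of $\varepsilon_n^{-1/2}$ with probability tending to one.

For each fixed $M$, the choice $t=M\varepsilon_n^{-1/2}$ gives $\varepsilon_nt\psi(t)=M^2\psi(t)/t\to0$. Hence $t_n=M_n\varepsilon_n^{-1/2}$ has both required properties if $M_n\to\infty$ slowly enough.

*Setting II.* Take $\eta=1$. Since $\mathcal E(r)=o(r^p)$, we can let $M_n\to\infty$ so slowly that $r_n=M_n^2\varepsilon_n^{1/p}$ tends to zero and eventually satisfies $\mathcal E(r_n)\le\varepsilon_n$. Note that $r_n/\varepsilon_n\to\infty$.

Let $I=I_1\cup I_2$, and let $\hat f_0=(C_I+\varepsilon)^{-1}n^{-1}\sum_{i\in I}y_ik_{x_i}$ be the fit that omits $I_3$. On $I$, the regression function equals $f+\delta u/r$. The noise contributes variance at most $1/(n\varepsilon)$ to $\langle u,\hat f_0\rangle$. So (9) with $z=\varepsilon$ yields
$$\max_\Xi|\hat f_0|\ge\langle u,\hat f_0\rangle\ge\frac{c_1\delta r}{2\varepsilon}-\|f\|_{\mathcal H}-o_p(1).$$
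Subtracting the normal equations of the two fits gives
$$(C_I+\varepsilon)(\hat f-\hat f_0)=\frac1n\sum_{i\in I_3}\big(y_i-\hat f(x_i)\big)k_{x_i}.$$
Hence $\|\hat f-\hat f_0\|_\infty\le2(1+\max_\Xi|\hat f|)$, and so $\max_\Xi|\hat f_0|\le2+3\max_\Xi|\hat f|$. It follows that $\max_\Xi|\hat f|$ is at least a positive multiple of $r_n/\varepsilon_n$ with probability tending to one.

Take $t_n=M_n/r_n$. Then $\varepsilon_nt_n^p=M_n^{-p}\to0$, while $\varepsilon_nt_n\cdot r_n/\varepsilon_n=M_n\to\infty$. ∎

### B.3 Proofs of Theorems 3, 5(b) and 7

Call $(P,Q,f)$ a *finite model* if $P$ and $Q$ are probability measures with the same finite support and $f$ is continuous with $\|f\|_\infty<1/2$. For discrete $Q\ll P$, write
$$\mathcal M(P,Q)=\sum_xQ(x)\,\psi\big(Q(x)/P(x)\big).$$

**Lemma 16.** *Let $(P,Q,f)$ be a finite model, and let $\alpha\in(0,1)$ and $M>0$. In either setting, there are a finite model $(P',Q',f')$ and a sample size $n\ge M$ such that*
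$$P'\ge(1-\alpha)P,\quad Q'\ge(1-\alpha)Q,\quad\|f'-f\|_\infty\le\alpha,\quad\mathcal M(P',Q')\le\mathcal M(P,Q)+\alpha,$$
*and such that $|Q'(\hat f)|\ge M$ with probability at least $2/5$ for $n$ observations from $(P',f')$.*

*Proof.* Choose $\delta<\alpha/4$ so small that $\|f\|_\infty+2\delta<1/2$ and
$$\sum_xQ(x)\,\psi\Big(\frac{Q(x)}{(1-2\delta)P(x)}\Big)<\mathcal M(P,Q)+\frac\alpha2.\tag{10}$$
By universality, replace $f$ by an element of $\mathcal H$ within uniform distance $\delta$. Apply Lemma 15. Put $a_n=\eta\varepsilon_nt_n/|\Xi|$, which tends to zero because $\psi\ge1$. For $V\subset\Xi$, define
$$Q_V=(1-a_n|V|)\,Q+a_n\sum_{\xi\in V}\delta_\xi .$$

At the points of $V\setminus Z$, the ratio $Q_V/P^{(n)}$ is at most $t_n$. These points contribute at most $|\Xi|a_n\psi(t_n)\to0$ to $\mathcal M(P^{(n)},Q_V)$. The contribution of $Z$ is asymptotically at most the left side of (10). Thus $\mathcal M(P^{(n)},Q_V)<\mathcal M(P,Q)+\alpha$ for all $V$ once $n$ is large.

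Every point of $Z$ has sample frequency bounded below with probability tending to one. The second bound in (7) therefore gives $Q(\hat f)=O_p(1)$.

Pair the subsets of $\Xi$ that differ only at a given point where $|\hat f|$ is maximal on $\Xi$. In each pair, at least one subset has $|\sum_{\xi\in V}\hat f(\xi)|\ge\frac12\max_\Xi|\hat f|$. By Lemma 15, with probability tending to one, at least half of all subsets satisfy $|Q_V(\hat f)|\ge2M$. Averaging over $V$ shows that, for large $n$, some deterministic $V$ does so with probability at least $2/5$.

Fix such $n$ and $V$. Put $P'=P^{(n)}$, $f'=f^{(n)}$ and $Q'=(1-\alpha')Q_V+\alpha'P'$, so that the supports agree. Since $\|\hat f\|_\infty\le B\varepsilon_n^{-1/2}$ and $\psi$ is continuous, all the claims hold for small $\alpha'>0$. ∎

We now complete the proofs. Start with $P^0=Q^0$ a point mass and $f^0=0$. Obtain $(P^j,Q^j,f^j)$ and $n_j$ inductively from Lemma 16, with
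$$M=j,\qquad\alpha=\alpha_j=2^{-j}\min\{1,1/n_1,\dots,1/n_{j-1}\}.$$
The measures $P^j,Q^j$ converge in total variation to limits $P_0,P_1$, and $f^j$ converges uniformly to a continuous $f$.

Since $\prod_j(1-\alpha_j)>0$, every atom retains positive mass in both limits. So $P_0$ and $P_1$ are discrete with the same atoms, and we have a binary model. Fatou's lemma gives
$$\int g\,\psi(g)\,dP_0=\mathcal M(P_0,P_1)\le\psi(1)+1 .$$

Consider the sample size $n=n_j$. Since $\sum_{i>j}\alpha_i\le2^{-j}/n_j$, the laws of the labeled sample under $(P_0,f)$ and $(P^j,f^j)$ differ by $O(2^{-j})$ in total variation. By (7),
$$|P_1(\hat f)-Q^j(\hat f)|\le2B\,n_j^{-1}\varepsilon_{n_j}^{-1/2}\to0 .$$
Given the labeled sample, the quantity (6) has mean $P_1(\hat f)$ and variance at most $B^2/(n\varepsilon_n)\to0$. Consequently, along $n=n_j$,
$$\liminf_{j\to\infty}\ \Pr\big(|\langle\hat\mu,h_0\rangle|\ge j/2\big)\ge2/5 .$$
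The estimator diverges. By Lemma 14, Setting I gives Theorem 3, and Setting II gives Theorems 5(b) and 7. ∎

## Appendix C. Proof of Proposition 9

For $v<2$, apply Proposition 2. Let $v>2$, and write $Y_0=f(X_0)$. Define
$$C=\int k_x\otimes k_x\,dP_0,\qquad f_\varepsilon=(C+\varepsilon)^{-1}\int f(x)k_x\,dP_0,\qquad m(\varepsilon)=\int f_\varepsilon\,dP_1 .$$

**Reduction to the population.** We have
$$\hat f-f_\varepsilon=(\hat C+\varepsilon)^{-1}\Big\{\frac1n\sum_i\big(y_i-f_\varepsilon(x_i)\big)k_{x_i}-\varepsilon f_\varepsilon\Big\}.$$
The braces are centered, with second moment at most $\|f-f_\varepsilon\|_{L_2(P_0)}^2/n\le1/n$. Since $\sqrt n\,\varepsilon_n\to\infty$, (6) and (7) give
$$\langle\hat\mu,h_0\rangle=m(\varepsilon_n)+o_p(1).$$
Also $|m'(\varepsilon)|\le\|\partial_\varepsilon f_\varepsilon\|_{\mathcal H}\le\varepsilon^{-3/2}$, so the oscillation of $m$ on $[\varepsilon_{n+1},\varepsilon_n]$ tends to zero. It suffices to show that $m$ is unbounded near zero.

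**Hermite expansion.** Put $c=\sqrt{1/16+b/2}$. The integral operator of $k$ on $L_2(P_0)$ has eigenvalues $\lambda_j=\lambda_0q^j$, for some $q\in(0,1)$, and orthonormal eigenbasis
$$e_j(x)=C_0(2^jj!)^{-1/2}H_j(\sqrt{2c}\,x)\,e^{-(c-1/4)x^2},$$
where $H_j$ are the Hermite polynomials (Rasmussen and Williams, 2006, Section 4.3.1). Let $f_j=\int fe_j\,dP_0$ and $g_j=\int e_j\,dP_1$. Then
$$m(\varepsilon)=\sum_j\frac{\lambda_j}{\lambda_j+\varepsilon}f_jg_j,\qquad|f_j|\le1,\qquad|g_j|\le\|e_j\|_{\mathcal H}=\lambda_j^{-1/2}.$$

The generating function of the $H_j$ gives, with $C_1>0$,
$$g_{2j}=C_1\frac{\sqrt{(2j)!}}{2^jj!}\Big(\frac1\vartheta-1\Big)^j,\qquad\vartheta=\frac{c-1/4+1/(2v)}{2c}\in\Big(0,\frac12\Big).$$
Thus $g_{2j}^{1/j}\to1/\vartheta-1>1$.

Let $p_0$ be the density of $P_0$. The functions $e_j\sqrt{p_0}$ are rescaled Hermite functions, so they are uniformly bounded. Since $f\sqrt{p_0}$ is even and has a jump, $\sum_j|f_{2j}|=\infty$. Hence $\limsup_j|f_{2j}|^{1/j}=1$. It follows that the power series $G(\zeta)=\sum_jf_jg_j\zeta^j$ has radius of convergence in $[\sqrt q,1)$.

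**Mellin transform.** For $1/2<\operatorname{Re}z<1$, absolute convergence gives
$$\int_0^\infty\varepsilon^{z-1}m(\varepsilon)\,d\varepsilon=\frac{\pi\lambda_0^z}{\sin\pi z}\,G(q^z).$$
Suppose that $m$ is bounded near zero. Since $m(\varepsilon)=O(1/\varepsilon)$ at infinity, the left side is analytic for $0<\operatorname{Re}z<1$. Then $G(q^z)$ continues analytically to $\operatorname{Re}z>0$, and the continuation keeps the period $2\pi i/\log q$. So $G$ is analytic on the whole unit disc, which contradicts its radius of convergence. ∎
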